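# Optimal deterministic and randomized methods for systems of generalized equilibria and cycles of projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how many resolvent evaluations are needed to solve a cyclic system of $m\ge2$ generalized equilibrium problems in a separable infinite-dimensional real Hilbert space. The system is assumed solvable, its coupling mappings are nonexpansive and free to evaluate, and each resolvent is either a proximity operator or available for every parameter. The goal is a fixed point residual of at most $\varepsilon\le 1/200$ times the initial distance to the solution set. The optimal number of evaluations has order $m\min\{1/\varepsilon,\sqrt{m/\varepsilon}\}$ for deterministic methods. For randomized methods, with cost and residual measured in expectation, it has order $m/\sqrt\varepsilon$. Both lower bounds already hold for projections onto convex sets with a common point. Thus cycles of projections, which have no variational characterization, admit a quadratic acceleration uniformly in $m$, and for $m\ge1/\varepsilon$ no deterministic method accelerates at all. The optimal methods converge strongly to the solution nearest the initial point.

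**MSC:** 47H09; 47J25; 65K15; 68Q25; 90C33

**Keywords:** system of generalized equilibrium problems; cyclic projections; variational inclusion; oracle complexity; randomized method; strong convergence

## 1 Introduction and formulations

Throughout, $H$ is a real Hilbert space. We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S$. Recall that $A:H\to H$ is $\zeta$-inverse-strongly monotone if
$$\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
In that case $I-\nu A$ is nonexpansive for $0\le\nu\le2\zeta$. On a bifunction $\Theta:C\times C\to\mathbf R$ we impose the usual conditions:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is upper semicontinuous on segments;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $m\ge2$. For $i=1,\dots,m$, take such a bifunction $\Theta_i$ on a set $C_i$, a $\zeta_i$-inverse-strongly monotone mapping $A_i:H\to H$, and $\nu_i\in(0,2\zeta_i]$. The cyclic system of generalized equilibrium problems asks for $x_i\in C_i$ such that, with $x_0=x_m$,
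$$\Theta_i(x_i,y)+\langle A_ix_{i-1},y-x_i\rangle+\frac1{\nu_i}\langle x_i-x_{i-1},y-x_i\rangle\ge0,\quad\forall y\in C_i,\ i=1,\dots,m.\tag{1.1}$$
The resolvents of $\nu_i\Theta_i$ are those of a maximal monotone operator $M_i$ [3]. Putting $J_i=(I+M_i)^{-1}$ and $S_i=I-\nu_iA_i$, we may write (1.1) as $x_i=J_iS_ix_{i-1}$. Its solutions therefore correspond to the fixed points of
$$T=J_mS_m\cdots J_1S_1.\tag{1.2}$$
We call one application of $T$ a *sweep*. The residual $\|x-Tx\|$ is the amount by which the sweep from $x$ fails to close. When $\Theta_i=0$ and $A_i=0$, the solutions of (1.1) are the *cycles* of the projections $P_{C_1},\dots,P_{C_m}$.

In 2010, Ceng and Yao [2] introduced (1.1) for $m=2$. In 2014, Latif *et al.* [1] added equilibrium, variational inclusion and fixed point constraints. They proved weak convergence, without a rate, for an iteration that evaluates every resolvent at every step. Since each evaluation means solving an auxiliary problem, one wants to know how many are really necessary, and how this number grows with $m$.

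The best general answer known to us comes from Halpern's iteration
$$x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Tx^k.$$
Following Sabach and Shtern [4], Lieder [5] proved that $\|x^k-Tx^k\|\le2D/(k+1)$, where $D=\operatorname{dist}(x^0,\mathrm{Fix}(T))$. So $O(m/\varepsilon)$ resolvent evaluations give residual $\varepsilon D$. In 2022, Park and Ryu [6] showed that this iteration is optimal among deterministic methods when $T$ is an arbitrary nonexpansive mapping given as a black box.

For two sets one can do better. Their cycles minimize the distance between the sets [7], and accelerated minimization needs only $O(\varepsilon^{-1/2})$ projections [8]. However, Baillon, Combettes and Cominetti [9] proved in 2012 that for $m\ge3$ there is no function whose minimizers over $C_1\times\dots\times C_m$ are always the cycles. For a fixed number of sets, the exponent $1/2$ can still be recovered, up to a logarithm, by regularizing in the product space and applying Giselsson's estimates for Douglas–Rachford splitting [10]. This leaves the optimal dependence on $m$ open. Woodworth and Srebro [11] settled the corresponding question for the minimization of finite sums, but a cycle depends on the order of the sets and their bounds do not apply to it.

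We answer the question in the following setting.

**Definition 1.1** An *admissible system* consists of nonexpansive mappings $S_1,\dots,S_m:H\to H$ and mappings $J_1,\dots,J_m$ for which (1.2) has a fixed point. Each $J_i$ has one of two known types.

- (R) $J_i=(I+M_i)^{-1}$ with $M_i$ maximal monotone. A *call* returns $(I+rM_i)^{-1}w$ for a point $w$ and a number $r>0$ chosen by the method.
- (P) $J_i=I-\nabla f_i$ with $f_i:H\to\mathbf R$ convex and $\nabla f_i$ nonexpansive. A *call* returns $J_iw$ for a point $w$ chosen by the method.

Every proximity operator, and in particular every projection, has type (P), with $f_i$ a Moreau envelope [12].

A method may make calls in any order and at any points, adaptively. Vector operations and evaluations of the $S_i$ are not charged. The method has *accuracy* $\varepsilon$ if, for every admissible system and every $x^0$, its output $x$ satisfies
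$$\mathbb E\|x-Tx\|\le\varepsilon\operatorname{dist}(x^0,\mathrm{Fix}(T)).$$
Let $N_{\rm det}(m,\varepsilon)$ be the least worst-case number of calls of a deterministic method of accuracy $\varepsilon$. Let $N_{\rm ran}(m,\varepsilon)$ be the infimum of the worst-case expected number of calls over measurable randomized methods of accuracy $\varepsilon$.

**Theorem 1.1** *Let $H$ be separable and infinite-dimensional. For all $m\ge2$ and $0<\varepsilon\le1/200$,*
$$N_{\rm det}(m,\varepsilon)\asymp m\min\Big\{\frac1\varepsilon,\sqrt{\frac m\varepsilon}\Big\},\qquad N_{\rm ran}(m,\varepsilon)\asymp\frac m{\sqrt\varepsilon},$$
*with absolute constants. The lower bounds hold even if every $S_i=I$ and the $J_i$ are projections onto closed convex sets with a common point.*

So for $m\ge1/\varepsilon$, no deterministic use of the individual projections beats Halpern's iteration by more than a constant factor. A randomized method needs only the equivalent of $O(\varepsilon^{-1/2})$ sweeps, whatever $m$ is. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

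Several earlier ideas enter the proofs.

- Skipping a resolvent at random and using a stored correction comes from ProxSkip [13] and RandProx [14], and is close to Point-SAGA [15]. The update for type (P) is modeled on Lan and Zhou [16]. We show that such updates can be chained around a cycle with no loss in $m$.
- The recursion that avoids logarithmic factors resembles a multigrid W-cycle and the recursive regularization of [8, 17].
- Hiding the links of a chain among many oracles is due to [11].
- A long product of projections can turn a vector while barely shortening it. This is the Zeno effect, used for instance in [18]. We use it to make the sets not yet queried simulate a reflection. The resulting sweep resembles the persistent random walk of [19].

## 2 Preliminaries

The letters $C_0$ and $c_0$ denote positive absolute constants, which may change from line to line. For a random vector $X$ we put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

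**Lemma 2.1** ([12, Theorem 18.15]) *If $f:H\to\mathbf R$ is convex and $\nabla f$ is nonexpansive, then*
$$f(a)\ge f(s)+\langle\nabla f(s),a-s\rangle+\tfrac12\|\nabla f(a)-\nabla f(s)\|^2,\quad\forall a,s\in H.$$

**Lemma 2.2** (Browder [20]) *Let $T:H\to H$ be nonexpansive with a fixed point. As $\mu\downarrow0$, the zero of $I-T+\mu(I-x^0)$ converges strongly to $P_{\mathrm{Fix}(T)}x^0$.*

We also use an elementary fact. If $F$ is monotone, $Fq=0$ and $Fz+\kappa(z-x)=0$ with $\kappa>0$, then $\langle x-z,z-q\rangle\ge0$, and so
$$\|z-x\|\le\|q-x\|.\tag{2.1}$$

In the next definition and lemma we drop the index $i$.

**Definition 2.1** The *memory* of a block $J$ is a vector $g$. For type (P) it also contains a point $s$ with $g=s-Js$. An *update* with input $v$ and parameter $p\in(0,1]$ makes one call and produces the new memory
$$\begin{aligned}
&\text{(R)}\quad g^+=p\big(w-(I+p^{-1}M)^{-1}w\big),\quad\text{where } w=v+(p^{-1}-1)g,\\
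&\text{(P)}\quad s^+=(1-p)s+pv,\quad g^+=s^+-Js^+.
\end{aligned}$$
Its *output* is $\hat u=v-g-p^{-1}(g^+-g)$.

For $p=1$ the output is $Jv$, and the new memory does not depend on the old one.

Fix a reference point $v^*$, and put $z=Jv^*$ and $g^*=v^*-z$. The *energy* of the memory is the nonnegative number
$$E=\begin{cases}\|g-g^*\|^2&\text{for type (R)},\\ 2\big(f(s)-f(v^*)-\langle g^*,s-v^*\rangle\big)&\text{for type (P)}.\end{cases}$$
It is used only in the analysis. We write $E^+$ for the energy after an update.

**Lemma 2.3** *For either type,*
$$p\|\hat u-z\|^2+(1-p)\|v-g-z\|^2+\frac1pE^+\le\|v-v^*\|^2+\frac{1-p}pE.\tag{2.2}$$

*Proof* Put $\tau=p^{-1}-1$ and $\gamma=g^+-g^*$. Since $p\hat u+(1-p)(v-g)=v-g^+$, the first two terms of (2.2) add up to
$$\|v-v^*-\gamma\|^2+\tau\|g^+-g\|^2.$$
It therefore suffices to prove
$$2\langle\gamma,v-v^*\rangle\ge\|\gamma\|^2+E^++\tau\big(E^+-E+\|g^+-g\|^2\big).\tag{2.3}$$

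For type (R), we have $g^+\in M(v-g^+-\tau(g^+-g))$ and $g^*\in M(v^*-g^*)$. Monotonicity gives
$$\langle\gamma,v-v^*\rangle\ge\|\gamma\|^2+\tau\langle\gamma,g^+-g\rangle.$$
Here $\|\gamma\|^2=E^+$ and $2\langle\gamma,g^+-g\rangle=E^+-E+\|g^+-g\|^2$, which proves (2.3).

For type (P), apply Lemma 2.1 to $f-\langle g^*,\cdot\rangle$ at $s^+$, first with $a=v^*$ and then with $a=s$. This gives
$$2\langle\gamma,s^+-v^*\rangle\ge E^++\|\gamma\|^2,\qquad 2\langle\gamma,s^+-s\rangle\ge E^+-E+\|g^+-g\|^2.$$
Since $v-v^*=(s^+-v^*)+\tau(s^+-s)$, inequality (2.3) follows. □

For $\mu\in(0,1]$ and $b\in H$, we call
$$F=(1+\mu)I-T-b$$
a *regularized operator of modulus* $\mu$. It is $\mu$-strongly monotone and $(2+\mu)$-Lipschitz. Put $Qx=(x+b)/(1+\mu)$. The unique zero $z$ of $F$ is the fixed point of the contraction $QT$. Define
$$z_0=z,\qquad v_i^*=S_iz_{i-1},\qquad z_i=J_iv_i^*\quad(i=1,\dots,m),$$
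so that $Qz_m=z$. The energy $E_i$ of block $i$ is always taken relative to $v_i^*$.

To *initialize at* $x$ means to compute $x_0=x$ and $x_i=J_iS_ix_{i-1}$ by updates with $p=1$. This takes $m$ calls, fills the memories, and gives the number $R=\|Fx\|$.

**Lemma 2.4** *After initialization at $x$, we have $\|x_i-z_i\|\le\|x-z\|$ for all $i$, and*
$$\|x-z\|^2+\frac1\mu\sum_{i=1}^mE_i\le\frac{R^2}{\mu^2}.\tag{2.4}$$

*Proof* With $p=1$, Lemma 2.3 gives $\|x_i-z_i\|^2+E_i\le\|x_{i-1}-z_{i-1}\|^2$. This proves the first claim. Put $d=x-z$ and sum over $i$:
$$\sum_iE_i\le\|d\|^2-\|Tx-Tz\|^2\le2\langle d,d-(Tx-Tz)\rangle=2\langle d,Fx\rangle-2\mu\|d\|^2.$$
The last expression is at most $R^2/\mu-\mu\|d\|^2$. □

## 3 Strong convergence theorem

We first describe two versions of a basic procedure $\mathcal B(F,x)$, for a regularized operator $F$ of modulus $\mu$. Both begin by initializing at $x$, and return $x$ if $R=0$. Fix $\delta=1/1600$.

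**Randomized version.** Put $p=\sqrt\mu$ and $u=x_m$. Let $K$ be the least integer with $(1+\mu)^{-K}\le\delta^2$. Perform the following pass $K$ times, with independent coins, and return $Qu$:
$$\left\{\begin{aligned}
&u\leftarrow Qu;\\
&\text{for } i=1,\dots,m:\ \text{ put } v=S_iu,\text{ and}\\
&\qquad\text{with probability } 1-p,\ \text{ set } u\leftarrow v-g_i\ \text{(no call)};\\
&\qquad\text{with probability } p,\ \text{ update block } i \text{ with input } v,\text{ and set } u\leftarrow\hat u.
\end{aligned}\right.\tag{3.1}$$

**Deterministic version.** If $\mu>1/m$, return $(QT)^Kx$, where $K$ is the least integer with $(1+\mu)^{-K}\le\delta$.

If $\mu\le1/m$, define $p>0$ by $1+p^2=(1+\mu)^{1/m}$, so that $\mu/(2m)\le p^2\le\mu/m$. Put $\vartheta=(1+p^2)^{-2}$, and on $H^m$ define
$$|\mathbf w|^2=\sum_{i=1}^m\vartheta^i\|w_i\|^2,\qquad \mathbf S\mathbf w=(S_1Qw_m,S_2w_1,\dots,S_mw_{m-1}).$$
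Since $\vartheta^m=(1+\mu)^{-2}$, the weights lie in $[1/4,1]$, and $\mathbf S$ is a contraction for $|\cdot|$ with constant $(1+p^2)^{-1}$.

Put $\mathbf u=(x_1,\dots,x_m)$ and $\eta=\delta p^2R/4$, and write $\mathbf g=(g_1,\dots,g_m)$ for the current memory. Let $K$ be the least integer with $(1+p)^{-K}\le\delta^2/16$. Perform the following round $K$ times:
$$\left\{\begin{aligned}
&\text{find } \mathbf v \text{ with } \big|\mathbf v-\mathbf S\big(p\mathbf u+(1-p)(\mathbf v-\mathbf g)\big)\big|\le\eta;\\
&\text{for every } i,\text{ update block } i\text{ with input } v_i,\text{ and set } u_i\leftarrow\hat u.
\end{aligned}\right.\tag{3.2}$$
The first line takes finitely many Banach iterations and no calls. Finally, return
$$Q\Big(\frac1m\sum_{i=1}^mJ_mS_m\cdots J_{i+1}S_{i+1}u_i\Big),\tag{3.3}$$
where the term with $i=m$ is $u_m$.

**Recursion.** For either version, define
$$\begin{aligned}
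\mathcal H(F,x)&=\mathcal G\big(F,\mathcal B(F,\mathcal G(F,x))\big),\\
\mathcal G(F,x)&=\begin{cases}x,&\mu>1/9,\\ \mathcal H\big(F+8\mu(I-x),x\big),&\mu\le1/9.\end{cases}
\end{aligned}\tag{3.4}$$
The operator $F+8\mu(I-x)$ is regularized with modulus $9\mu$, so the recursion terminates. Every use of $\mathcal B$ has its own coins. Put
$$c(\mu)=\frac m{\sqrt\mu}\ \text{ (randomized)},\qquad c(\mu)=m\min\Big\{\frac1\mu,\sqrt{\frac m\mu}\Big\}\ \text{ (deterministic)}.$$

**Theorem 3.1** *Consider an admissible system in a real Hilbert space $H$. Let $x^0\in H$ and $D=\operatorname{dist}(x^0,\mathrm{Fix}(T))$, and generate*
$$x^j=\mathcal H(F_j,x^{j-1}),\qquad F_j=I-T+2^{-j}(I-x^0),\quad j\ge1.\tag{3.5}$$
*Then, for either version:*

1. *$x^j\to P_{\mathrm{Fix}(T)}x^0$ in norm (in mean square and almost surely for the randomized version);*
2. *$\|x^j-Tx^j\|_2\le2^{1-j}D$;*
3. *the expected number of calls needed to compute $x^1,\dots,x^j$ is at most $C_0\,c(2^{-j})$.*

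*The randomized version evaluates each $S_i$ at most $C_02^j$ times in computing these points.*

*Proof* The first two steps show that $y=\mathcal B(F,x)$ takes at most $C_0c(\mu)$ expected calls and satisfies
$$\|y-z\|_2\le\delta\|Fx\|/\mu.\tag{3.6}$$

*Step 1: the randomized version.* Consider the visit to block $i$ in (3.1), and condition on everything before its coin is tossed. Let $u$ and $E_i'$ be the point and the energy after the visit. By Lemma 2.3,
$$\begin{aligned}
\mathbb E\big[\|u-z_i\|^2+p^{-2}E_i'\big]
&=p\|\hat u-z_i\|^2+(1-p)\|v-g_i-z_i\|^2+\frac1pE_i^++\frac{1-p}{p^2}E_i\\
&\le\|v-v_i^*\|^2+\frac{1-p^2}{p^2}E_i.
\end{aligned}$$
Since $S_i$ is nonexpansive, these inequalities telescope along the pass.

Between passes, put $\Phi=\|u-z_m\|^2+\mu^{-1}\sum_iE_i$. Given the state at the beginning of a pass, the value $\Phi'$ at its end satisfies
$$\mathbb E\Phi'\le\frac{\|u-z_m\|^2}{(1+\mu)^2}+\frac{1-\mu}\mu\sum_iE_i\le\frac\Phi{1+\mu}.$$
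Initially $\Phi\le R^2/\mu^2$ by Lemma 2.4, so (3.6) follows from the choice of $K$. We have $K\le C_0/\mu$. The expected number of calls is at most $m+mpK\le C_0m/\sqrt\mu$, and each $S_i$ is evaluated at most $K+1$ times.

*Step 2: the deterministic version.* For $\mu>1/m$, estimate (3.6) follows from $\|x-z\|\le R/\mu$, and the cost is at most $C_0m/\mu$.

Now let $\mu\le1/m$. Write $\mathbf z=(z_1,\dots,z_m)$ and $\mathbf v^*=(v_1^*,\dots,v_m^*)=\mathbf S\mathbf z$. In a round of (3.2), put
$$\mathbf a=\mathbf v-\mathbf g-\mathbf z,\qquad \mathbf w=p\mathbf u+(1-p)(\mathbf v-\mathbf g).$$
Then $\mathbf w-\mathbf z=p(\mathbf u-\mathbf z)+(1-p)\mathbf a$. As $p(1+p)+(1-p)=1+p^2$, the Cauchy–Schwarz inequality gives
$$\frac{|\mathbf w-\mathbf z|^2}{1+p^2}\le\frac p{1+p}|\mathbf u-\mathbf z|^2+(1-p)|\mathbf a|^2.$$
Also $|\mathbf v-\mathbf v^*|\le|\mathbf w-\mathbf z|/(1+p^2)+\eta$. By convexity of the square,
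$$|\mathbf v-\mathbf v^*|^2\le\frac{|\mathbf w-\mathbf z|^2}{1+p^2}+\frac{2\eta^2}{p^2}\le\frac p{1+p}|\mathbf u-\mathbf z|^2+(1-p)|\mathbf a|^2+\frac{2\eta^2}{p^2}.\tag{3.7}$$

Multiply (2.2) for block $i$ by $\vartheta^i$, sum over $i$, and insert (3.7). The terms $(1-p)|\mathbf a|^2$ cancel. Hence the quantity
$$\Phi=|\mathbf u-\mathbf z|^2+p^{-2}\sum_i\vartheta^iE_i$$
satisfies, from one round to the next,
$$\Phi'\le\frac\Phi{1+p}+\frac{2\eta^2}{p^3}.$$
By Lemma 2.4 and $p^{-2}\le2m/\mu$, its initial value is at most $2mR^2/\mu^2$. Its final value is therefore at most $2m(1+p)^{-K}R^2/\mu^2+4\eta^2/p^4$.

The $i$th term of the sum in (3.3) is within $\|u_i-z_i\|$ of $z_m$. Consequently,
$$\|y-z\|^2\le\frac1m\sum_i\|u_i-z_i\|^2\le\frac{8R^2}{\mu^2(1+p)^K}+\frac{16\eta^2}{mp^4}\le\frac{\delta^2R^2}{\mu^2}.$$
The number of calls is at most $m+mK+m^2$. This is at most $C_0m\sqrt{m/\mu}$, since $K\le C_0/p$ and $\mu\le1/m$.

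*Step 3: the recursion.* We claim that
$$\|F\mathcal G(F,x)\|_2\le20\mu\|x-z\|,\qquad\|F\mathcal H(F,x)\|_2\le\frac\mu4\|x-z\|.\tag{3.8}$$
By strong monotonicity, the second estimate also gives $\|\mathcal H(F,x)-z\|_2\le\frac14\|x-z\|$.

The first estimate implies the second at the same modulus. Indeed, apply it, then (3.6), then it again, each time conditionally on the preceding output. This gives
$$\|F\mathcal H(F,x)\|_2\le400\,\delta\mu\|x-z\|=\frac\mu4\|x-z\|.$$

We prove the first estimate by induction on the depth of the recursion. For $\mu>1/9$ it follows from $2+\mu\le20\mu$. Otherwise, let $z'$ be the zero of $F'=F+8\mu(I-x)$, and put $y=\mathcal H(F',x)$ and $d=\|x-z\|$. By (2.1), $\|x-z'\|\le d$. The induction hypothesis gives $\|F'y\|_2\le9\mu d/4$ and $\|y-z'\|_2\le d/4$. Thus
$$\|Fy\|_2\le\|F'y\|_2+8\mu\|y-x\|_2\le\tfrac94\mu d+10\mu d\le20\mu d,$$
which proves (3.8).

One use of $\mathcal H$ invokes $\mathcal B$ at most $2^l$ times at modulus $9^l\mu$, for each $l\ge0$. Since $c(t\mu)\le c(\mu)/\sqrt t$ for $t\ge1$, its expected cost is at most
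$$C_0\sum_{l\ge0}(2/3)^lc(\mu)=3C_0c(\mu).$$
Summing over the moduli $2^{-1},\dots,2^{-j}$ proves assertion 3. The evaluations of $S_i$ are counted in the same way.

*Step 4: convergence.* Let $z^j$ be the zero of $F_j$, and put $z^0=x^0$ and $\Delta_j=\|z^j-z^{j-1}\|$. For $j\ge2$, monotonicity of $I-T$ gives
$$\big\langle 2(x^0-z^{j-1})-(x^0-z^j),\,z^{j-1}-z^j\big\rangle\ge0.$$
Hence $\langle z^{j-1}-x^0,z^j-z^{j-1}\rangle\ge0$, and so
$$\Delta_j^2\le\|z^j-x^0\|^2-\|z^{j-1}-x^0\|^2.$$
This also holds for $j=1$. By (2.1), $\|z^j-x^0\|\le D$, and therefore $\sum_j\Delta_j^2\le D^2$.

Put $\beta_j=\|x^j-z^j\|_2$. Step 3 gives $\beta_j\le\frac14(\beta_{j-1}+\Delta_j)$, with $\beta_0=0$. Minkowski's inequality then yields $\sum_j\beta_j^2\le D^2/9$. So $x^j-z^j\to0$ in mean square and almost surely, and Lemma 2.2 proves assertion 1.

Finally, (3.8) gives $\|F_jx^j\|_2\le2^{-j}(\beta_{j-1}+\Delta_j)/4\le2^{-j}D/3$. Hence
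$$\|x^j-Tx^j\|_2\le\|F_jx^j\|_2+2^{-j}(\beta_j+D)\le\tfrac53\,2^{-j}D,$$
which proves assertion 2. □

Taking the least $j$ with $2^{1-j}\le\varepsilon$ gives both upper bounds of Theorem 1.1.

**Corollary 3.1** *Suppose that (1.1) is solvable, that $\Theta_i(x,y)=\varphi_i(y)-\varphi_i(x)$ with $\varphi_i$ convex and lower semicontinuous, that $A_i$ is the gradient of a convex function, and that $\nu_i\le\zeta_i$. Then, for $0<\varepsilon\le1$, accuracy $\varepsilon$ is reached with $O(m/\sqrt\varepsilon)$ expected evaluations of the $J_i$ and the $A_i$ together.*

*Proof* Both $J_i$ and $I-\nu_iA_i$ have type (P). Regard them as $2m$ blocks whose couplings are the identity. □

This includes the limit cycles of the incremental gradient method with such step sizes.

**Corollary 3.2** *Suppose that an admissible system satisfies $\operatorname{dist}(x,\mathrm{Fix}(T))\le\kappa\|x-Tx\|$ for all $x$, where $\kappa\ge1$. Then, for $0<\varepsilon\le1/2$, a point whose expected distance from $\mathrm{Fix}(T)$ is at most $\varepsilon D$ can be found with $O(m\sqrt\kappa\log(1/\varepsilon))$ expected calls.*

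*Proof* A run of accuracy $1/(2\kappa)$ halves the expected distance. Restart from its output. □

The last corollary treats the constrained system of [1].

**Corollary 3.3** *Let $G$ be the mapping (1.2) of a system (1.1) with two blocks and $\nu_k<2\zeta_k$. Let $\Theta$ satisfy (H1)–(H4) on $C$, and let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous. Let $R_1,\dots,R_N$ be maximal monotone, let $A,B_1,\dots,B_N:H\to H$ be inverse-strongly monotone, and let $W:H\to H$ be nonexpansive. Denote by $\Omega$ the set of $x\in C\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(W)$ such that*
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\quad\forall y\in C,\qquad 0\in B_ix+R_ix\quad(i=1,\dots,N).$$
*Assume that $\Omega\ne\emptyset$ and that all resolvents are available for every parameter. Put*
$$T=GU_N\cdots U_1U_0\,\tfrac12(I+W),$$
*where $U_0,\dots,U_N$ are the forward–backward mappings of these $N+1$ problems, each with a positive step below twice the relevant inverse-strong monotonicity constant. Then (3.5) converges strongly to $P_\Omega x^0$, and assertions 2 and 3 of Theorem 3.1 hold with $m=N+3$.*

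*Proof* The bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ satisfies (H1)–(H4), so $T$ has the form (1.2) with $N+3$ blocks of type (R). Its factors $G$, $U_i$ and $\frac12(I+W)$ are averaged, and their common fixed point set is $\Omega\ne\emptyset$. Hence $\mathrm{Fix}(T)=\Omega$ by [12, Chapter 4]. □

**Remark 3.1** Corollary 3.3 uses the quadratic kernel and mappings defined on all of $H$. It does not cover the asymptotically strict pseudocontractive constraint of [1].

## 4 Lower complexity theorem

The hard systems in this section have $x^0=0$, $S_i=I$ and $J_i=P_{C_i}$. For a projection, the two types of call coincide.

**Theorem 4.1** *Let $H$ be separable and infinite-dimensional, let $m\ge2$, and let $0<\varepsilon\le1/200$. Consider a method that has accuracy $\varepsilon$ for all $m$-tuples of closed convex sets with a common point.*

1. *If it is randomized, its worst-case expected number of projections is at least $c_0m/\sqrt\varepsilon$.*
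2. *If it is deterministic, its worst-case number of projections is at least $c_0m\min\{1/\varepsilon,\sqrt{m/\varepsilon}\}$. For $m\ge16$ this holds even when the sets are closed affine subspaces.*

*Proof* *Step 1: chains of constraints.* Put $\ell=\lfloor m/2\rfloor$, and split the indices into $I_0=\{1,\dots,\ell\}$ and $I_1=\{\ell+1,\dots,m\}$. Let $n\ge2$ be even, and let $e_1,\dots,e_n,e_1',\dots,e_{n-1}'$ be orthonormal.

Each $C_i$ will be the intersection of the constraints assigned to it, or $H$ if there are none. The constraints are grouped into *links* $0,\dots,n-1$.

- Link $0$ is the constraint $\langle x,e_1\rangle=1$, assigned to $C_1$.
- For $j\ge1$, link $j$ is assigned only to sets with index in $I_{j\bmod2}$, with at most one constraint per set. It restricts only the component of $x$ in the plane
$$\Pi_j=\operatorname{span}\{d_j,e_j'\},\qquad d_j=(e_j-e_{j+1})/\sqrt2,$$
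and it is satisfied when this component is zero.

The point $e_1+\dots+e_n$ belongs to every set, so $D\le\sqrt n$.

Links of the same parity act in mutually orthogonal subspaces. Hence each projection treats its links independently, and so does each half of a sweep. In particular, a constraint that a query point already satisfies has no effect on the answer.

For a point $x$, put $\xi_j=\langle x,e_j\rangle$, and let $\xi_j'$ be the same coordinate after the first $\ell$ projections. Then $\xi_1'=1$, and $\xi_n'=\xi_n$ because $n$ is even.

During the sweep, link $j\ge1$ transfers some amount $\phi_j$ from coordinate $j$ to coordinate $j+1$. Let $\phi_0$ be the amount that link $0$ adds to the first coordinate, and put $\phi_n=0$. Then
$$\langle x-Tx,e_j\rangle=\phi_j-\phi_{j-1},\qquad j=1,\dots,n.$$
The Cauchy–Schwarz inequality gives
$$\max_j|\phi_j|\le\sum_{j=1}^n|\phi_j-\phi_{j-1}|\le\sqrt n\,\|x-Tx\|.\tag{4.1}$$

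*Step 2: the randomized bound.* Put $\eta=1/(4n)$. For $j\ge1$, let link $j$ be the single constraint $\xi_j-\xi_{j+1}\le\eta$. Assign it to $C_{i_j}$, where the $i_j$ are independent and uniform in $I_{j\bmod2}$.

For even $j$ we have $\xi_j'-\xi_{j+1}'\le\eta$. For odd $j$ we have $\xi_j'-\xi_{j+1}'\le\eta+2\phi_j$. Summing and using (4.1), we obtain
$$1-\xi_n\le\tfrac14+n^{3/2}\|x-Tx\|.$$
Consequently,
$$\xi_n\le\eta/2\quad\Longrightarrow\quad\|x-Tx\|\ge\frac{\sqrt n}{2n^2}.\tag{4.2}$$

Let $n$ be the largest even integer with $4n^2\varepsilon<1$. Then $n\ge6$ and $n-1\ge1/(4\sqrt\varepsilon)$. Suppose that the method makes at most $\bar K<(n-1)\ell/80$ calls in expectation on every system. Truncate it so that it makes at most $4\bar K$ calls, returning $0$ if it is cut off. On any system, this changes its run with probability at most $1/4$.

Let $\mathcal R_j$ be the run of the truncated method on the system containing only links $0,\dots,j$. All these runs use the same internal randomness. The run $\mathcal R_j$ depends only on that randomness, on $i_1,\dots,i_j$, and on $e_1,\dots,e_{j+1}$.

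We choose the vectors $e_j$ successively and nonrandomly from an orthonormal basis of $H$. Once $e_1,\dots,e_{j-1}$ are fixed, the query points and outputs of $\mathcal R_0,\dots,\mathcal R_{j-2}$ form a finite family of random vectors. Their inner products with the basis vectors tend to zero almost surely. We can therefore choose an unused basis vector $e_j$ such that, with probability at least $1-1/(20n)$, all these points satisfy
$$|\langle\cdot,e_j\rangle|\le\eta/2.$$
Let $\mathcal A$ be the event that this holds for all $j=2,\dots,n$. Its probability is at least $19/20$. On $\mathcal A$, every query point of $\mathcal R_{j-2}$ satisfies link $j$, for $2\le j\le n-1$.

Put $t_0=0$. Let $t_j$ be the number of the first call after call $t_{j-1}$ at which $\mathcal R_{j-1}$ queries $C_{i_j}$, with $t_j=\infty$ if there is none.

We claim that on $\mathcal A$, the runs $\mathcal R_j$ and $\mathcal R_{j-1}$ have the same first $t_j$ queries, and coincide entirely if $t_j=\infty$. We argue by induction on $j$. Consider a call of $\mathcal R_{j-1}$ with number $t<t_j$.

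- If $t\le t_{j-1}$, its query point also occurs in $\mathcal R_{j-2}$, by the induction hypothesis. So it satisfies link $j$.
- If $t>t_{j-1}$, the call is not addressed to $C_{i_j}$.

In both cases, adding link $j$ leaves the answer unchanged. This proves the claim.

Call $j$ *short* if $t_j<\infty$ and $t_j-t_{j-1}\le\ell/10$. The index $i_j$ is independent of $\mathcal R_{j-1}$ and $t_{j-1}$, and is uniform on at least $\ell$ values. So $j$ is short with probability at most $1/10$.

If $t_{n-1}<\infty$, then $t_{n-1}\le4\bar K<(n-1)\ell/20$, so more than half of the indices $1,\dots,n-1$ are short. By Markov's inequality, this has probability at most $1/5$.

Thus, with probability at least $1-\frac14-\frac1{20}-\frac15=\frac12$, the output of the original method on the full system equals the output of $\mathcal R_{n-2}$ and satisfies $\xi_n\le\eta/2$. By (4.2), some choice of $i_1,\dots,i_{n-1}$ gives
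$$\mathbb E\|x-Tx\|\ge\frac{\sqrt n}{4n^2}>\varepsilon D.$$
This contradicts the accuracy of the method. Hence its worst-case expected cost is at least $(n-1)\ell/80\ge c_0m/\sqrt\varepsilon$, which proves assertion 1.

*Step 3: links that simulate reflections.* For $m<16$, assertion 2 follows from assertion 1. Let $m\ge16$, and put $L=\lfloor m/4\rfloor$ and $k=L-1$. Then $k\ge3$ and $k\ge m/8$.

For $j\ge1$, link $j$ now occupies $L$ indices $i_{j,0}<\dots<i_{j,k}$ of $I_{j\bmod2}$. The set with index $i_{j,s}$ requires the component of $x$ in $\Pi_j$ to lie on the line spanned by
$$\cos(\pi s/k)\,d_j+\sin(\pi s/k)\,e_j'.$$
All the sets $C_i$ are now closed affine subspaces. Projecting successively onto these lines sends $\alpha d_j+\alpha'e_j'$ to $-\rho\alpha d_j$, where
$$\rho=\cos^k(\pi/k)\ge1-\frac{\pi^2}{2k}\ge1-\frac{40}m.$$
Thus link $j$ almost exchanges coordinates $j$ and $j+1$. This does not depend on which $L$ indices it occupies.

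With $\lambda=(1+\rho)/2$, we have
$$\phi_j=\lambda(\xi_j-\xi_{j+1})\ \text{ for even } j\ge2,\qquad\phi_j=\lambda(\xi_j'-\xi_{j+1}')\ \text{ for odd } j.$$
So $\xi_j'-\xi_{j+1}'$ equals $\phi_j/\lambda$ for odd $j$, and $\phi_j/\lambda-2\phi_j$ for even $j$. Summing gives
$$1-\xi_n=\Big(\frac1\lambda-1\Big)\sum_{j=1}^{n-1}\phi_j+\sum_{\substack{1\le j\le n-1\\ j\text{ odd}}}(\phi_j-\phi_{j+1}).$$
Since $0\le1/\lambda-1\le1-\rho\le40/m$, estimate (4.1) yields
$$\xi_n=0\quad\Longrightarrow\quad\|x-Tx\|\ge\frac{\sqrt n}{n(1+40n/m)}.\tag{4.3}$$

*Step 4: the deterministic adversary.* Suppose that the method makes at most $K$ calls. Let $n\ge2$ be the least even integer with $(n-1)L\ge K$. Then $n\le8K/m+3$. Adding dummy calls if necessary, divide the run into phases $1,\dots,n-1$ of $L$ calls each.

Choose $e_1$ arbitrarily. At the beginning of phase $j$, links $0,\dots,j-1$ have been fixed, and the calls of this phase are answered using those links only. At the end of the phase we make two choices.

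- We place link $j$ on $L$ indices of $I_{j\bmod2}$ that were not queried during this phase. This is possible because $\ell-L\ge L$.
- We choose orthonormal vectors $e_{j+1},e_j'$ orthogonal to all vectors chosen earlier and to all query points so far. For $j=n-1$, we also take them orthogonal to the output.

These answers agree with the final system. Indeed, a call in phase $j$ is addressed to a set that contains no constraint of link $j$. Its query point is orthogonal to $\Pi_l$ for every $l>j$, so it satisfies all later links.

The output has $\xi_n=0$. By (4.3) and $D\le\sqrt n$, accuracy $\varepsilon$ forces $1/\varepsilon\le n+40n^2/m$. Hence
$$n\ge\min\Big\{\frac1{2\varepsilon},\sqrt{\frac m{80\varepsilon}}\Big\}.$$
For $m\ge16$ and $\varepsilon\le1/200$, the right side is at least $6$. Therefore $K\ge m(n-3)/8\ge mn/16$, which proves assertion 2. □

Theorems 3.1 and 4.1 together prove Theorem 1.1.
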